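# A Short Proof of the Quantum Capacity Formula for Incoherent Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hölder's inequality bounds the entanglement fidelity of every code with an incoherent encoder in terms of a single use of the channel. For finite-dimensional memoryless channels with unrestricted decoding, this gives a short proof of the capacity formula of Shaya and Baghali Khanian. The same argument gives the exponential strong converse, at every block length, without discarding, sorting, or counting codewords. For achievability, one polar decomposition turns a classical code from the Holevo–Schumacher–Westmoreland theorem into a quantum code.

## I. Introduction

A sender limited to incoherent operations (IO) [1] can preserve superpositions of reference basis states but cannot create them. Shaya and Baghali Khanian found the quantum capacity of a finite-dimensional channel for such a sender and an unrestricted receiver [2, Theorem 1]. It equals the largest Holevo information of an ensemble of basis inputs that the environment cannot tell apart. They also proved that the fidelity decays exponentially at higher rates [2, Proposition 10].

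Theirs is the only earlier proof we know of, and it contains two converse arguments. The first extracts a classical code, deletes the codewords that leave the wrong state in the environment, and applies Fano's inequality, the Holevo bound, and subadditivity of entropy. The second gives the strong converse. It sorts the codewords by their patterns of environment outputs, applies Rényi data processing within each pattern, counts the patterns in a Hamming ball, and chooses the radius of the ball so that two error terms both decay.

Here one estimate replaces both arguments. Proposition 2 states that a code of dimension $M$ with an IO encoder and $n$ channel uses has entanglement fidelity at most $g(s)^nM^{-s}$, for every $0<s\le1/2$. The number $g(s)$ is a weighted Schatten norm computed from one channel use. The environment plays no part in this bound. It enters afterwards, when we expand a scalar function to first order at $s=0$.

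Bounds of this form go back to Arimoto [3], and for classical-quantum channels to Ogawa and Nagaoka [4]; see also Ref. [5]. Cheng and Gao derive them from Hölder's inequality [6]. Related methods give strong converses at the regularized quantum and private capacities [7, 8]. From Ref. [2] we keep two ideas, both proved again below: the fidelity is controlled by one row of a Gram matrix, and $\mathcal N(|x\rangle\langle y|)$ has trace norm below one when the environment can distinguish $x$ from $y$. The new step is to apply Hölder's inequality to these off-diagonal outputs, with one comparison state for the whole row.

For achievability we use the same codes as Ref. [2]. They come from the classical coding theorem [9, 10], in keeping with the connection between privacy and quantum transmission [11, 12]. The decoder in Ref. [2] performs a coherent measurement and then an Uhlmann correction for each codeword. Ours is the isometry in a single polar decomposition, an instance of the near-optimal recovery maps of Tyson [13] and of Bény and Oreshkov [14].

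## II. Communication model

### A. Codes and capacity

Let $\mathcal N$ be a quantum channel from $A$ to $B$, both of finite dimension, and fix an orthonormal basis $\{|x\rangle:x\in\mathcal X\}$ of $A$. Strings $\mathbf x\in\mathcal X^n$ label the product basis of $A^n$.

An $n$-use code of dimension $M$ consists of an encoding channel $\mathcal E$ from $\mathbb C^M$ to $A^n$ and a decoding channel $\mathcal D$ from $B^n$ to $\mathbb C^M$. The encoder is IO if it has Kraus operators of the form

$$
K_a|i\rangle=c_{ai}|\mathbf x_{ai}\rangle,\qquad i=1,\dots,M. \tag{1}
$$

Trace preservation implies $\sum_a|c_{ai}|^2=1$ for each $i$. The strings $\mathbf x_{ai}$ may repeat. The entanglement fidelity of the code is

$$
F_e=\frac1{M^2}\sum_{i,j}\langle i|(\mathcal D\circ\mathcal N^{\otimes n}\circ\mathcal E)(|i\rangle\langle j|)|j\rangle. \tag{2}
$$

The capacity $Q^{\mathrm{IO,all}}(\mathcal N)$ is the supremum of $\liminf_n n^{-1}\log M_n$ over code sequences with IO encoders, arbitrary decoders, and $F_e\to1$. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

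### B. Environment classes and information measures

Choose a Stinespring isometry $V:A\to B\otimes E$ for $\mathcal N$, and let $\rho_x^B$ and $\rho_x^E$ be the marginals of $V|x\rangle$. Equality of the states $\rho_x^E$ partitions $\mathcal X$ into *environment classes* $\mathcal X_c$.

Let $S$ be the von Neumann entropy and $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$ the relative entropy. If the basis input $X$ has distribution $p$, the receiver's Holevo information is

$$
I(X;B)=\chi(p)=S\Big(\sum_xp_x\rho_x^B\Big)-\sum_xp_xS(\rho_x^B).
$$

The same expression with the states $\rho_x^E$ defines $I(X;E)$. By strict concavity of entropy, $I(X;E)=0$ if and only if $p$ is supported on one class.

## III. Quantum capacity with incoherent encoding

The last observation shows that the two maxima in

$$
C:=\max_{p:\,I(X;E)=0}I(X;B)=\max_c\ \max_{p:\,\operatorname{supp}p\subseteq\mathcal X_c}\chi(p) \tag{3}
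$$

agree. The following statement contains Theorem 1 and Proposition 10 of Ref. [2].

**Theorem 1 (Capacity formula and strong converse).** *Let $\mathcal N$ be a finite-dimensional channel with a fixed input basis. Then*

$$
Q^{\mathrm{IO,all}}(\mathcal N)=C.
$$

*Moreover, for every $r>C$ there is an $s>0$ such that, for all $n$ and $M$, every $n$-use code of dimension $M$ with an IO encoder satisfies*

$$
F_e\le\big(2^{nr}/M\big)^s. \tag{4}
$$

For achievability, take distinct basis codewords with a common environment output, and let $\rho_1,\dots,\rho_M$ be the receiver's states. A polar decomposition gives a decoder with $\sqrt{F_e}\ge M^{-1}\operatorname{tr}(\sum_i\rho_i^2)^{1/2}$. The right-hand side is at least the success probability of any measurement that tries to identify $i$. A reliable classical code within one class is therefore a reliable quantum code (Appendix B 1).

The converse follows from the next bound, in which $\|\cdot\|_q$ is the Schatten $q$-norm.

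**Proposition 2 (Fidelity bound for IO encoders).** *Let $\mathcal N$ be as in Theorem 1. Choose a full-rank state $\sigma_x$ on $B$ for each $x\in\mathcal X$. For $0<s\le1/2$, put*

$$
g(s)=\max_{x,y\in\mathcal X}\big\|\mathcal N(|x\rangle\langle y|)\,\sigma_x^{-s}\big\|_{1/(1-s)}. \tag{5}
$$

*Then every $n$-use code of dimension $M$ with an IO encoder has $F_e\le g(s)^nM^{-s}$.*

To see why $C$ appears, let $s$ be small. If $x$ and $y$ lie in different classes, the norm in Eq. (5) is strictly below one at $s=0$ and remains so nearby. If they lie in the same class, its logarithm is at most $sD(\rho_y^B\|\sigma_x)+O(s^2)$. We can choose $\sigma_x$ so that these relative entropies are below any given $r>C$. Then $g(s)\le2^{sr}$, which yields Eq. (4). Appendix B 2 gives the details.

### A. Weak noise

The effect of replacement noise found in Ref. [2, Corollary 3] can be read off from the same proof (Appendix B 3).

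**Corollary 3 (Replacement noise).** *Let $\mathcal N$ be a finite-dimensional channel, let $\xi$ be a state on its output, and put $\mathcal N_\varepsilon=(1-\varepsilon)\mathcal N+\varepsilon\operatorname{tr}(\cdot)\,\xi$ with $0<\varepsilon\le1$. Then $Q^{\mathrm{IO,all}}(\mathcal N_\varepsilon)=0$ in every input basis. If $\varepsilon\le1/2$ and $M\ge2$, all codes for $\mathcal N_\varepsilon$ with an IO encoder have $F_e\le1-\varepsilon/2$.*

## IV. Discussion and open questions

The converse uses the restriction on the encoder in just one place, Eq. (B3). After that step, each entry of the Gram matrix involves a tensor product of single-use outputs. The capacity formula needs no regularization because Schatten norms are multiplicative on such products.

We do not claim that Proposition 2 gives the optimal decay rate, and it would be interesting to find the exact strong converse exponent for IO encoders. The results of Ref. [2] on incoherent decoders rest on a separate sampling argument and are not treated here.

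## Appendix A: Technical preliminaries

### 1. Matrix inequalities

Write $|Y|=(Y^\dagger Y)^{1/2}$ and $\|Y\|_q=(\operatorname{tr}|Y|^q)^{1/q}$, and let $\|\cdot\|_\infty$ be the operator norm. These norms are invariant under adjoints and multiplicative under tensor products. We use operator monotonicity of the square root and Hölder's inequality [15],

$$
|\operatorname{tr}(KYZ)|\le\|K\|_\infty\|Y\|_{1/(1-s)}\|Z\|_{1/s},\qquad0<s<1. \tag{A1}
$$

If $P\ge0$ is a block matrix with diagonal blocks $P_j$, then

$$
\sum_j\operatorname{tr}P_j^q\le\operatorname{tr}P^q\quad(q\ge1),\qquad
\sum_j\operatorname{tr}P_j^q\ge\operatorname{tr}P^q\quad(0<q\le1). \tag{A2}
$$

To see this, compare $\langle v|P|v\rangle^q$ with $\langle v|P^q|v\rangle$ by Jensen's inequality, and sum over orthonormal eigenbases of the blocks.

### 2. Dilations in matrix form

Enlarging $E$ if necessary, assume $\dim E\ge\dim B$. Fix an orthonormal basis $\{|e\rangle\}$ of $E$, and define $V_x:E\to B$ by $V|x\rangle=\sum_eV_x|e\rangle\otimes|e\rangle$. Partial traces give

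$$
\mathcal N(|x\rangle\langle y|)=V_xV_y^\dagger,\qquad
(\rho_x^E)^{\mathsf T}=V_x^\dagger V_x,\qquad\|V_x\|_2=1.
$$

A string subscript denotes the tensor product over its letters, as in $V_{\mathbf x}$, $\rho_{\mathbf x}^B$, and $\sigma_{\mathbf x}$.

**Lemma 4 (Off-diagonal outputs).** *If $x$ and $y$ belong to the same class, then $|V_xV_y^\dagger|=\rho_y^B$. Otherwise $\|V_xV_y^\dagger\|_1<1$.*

*Proof.* In the first case $V_x^\dagger V_x=V_y^\dagger V_y$, so $|V_xV_y^\dagger|^2=V_yV_x^\dagger V_xV_y^\dagger=(\rho_y^B)^2$. In the second, the polar decomposition gives a unitary $W$ on $B$ with

$$
\|V_xV_y^\dagger\|_1=\operatorname{tr}(WV_xV_y^\dagger)=1-\tfrac12\|WV_x-V_y\|_2^2.
$$

Here $WV_x\ne V_y$, because $V_x^\dagger V_x\ne V_y^\dagger V_y$. ∎

A decoder is an isometry $U=\sum_i|i\rangle\otimes U_i$ from $B^n$ to $\mathbb C^M\otimes E'$, followed by discarding $E'$. In particular, $\|U_i\|_\infty\le1$. For strings $\mathbf x_1,\dots,\mathbf x_M$, define the Gram matrix

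$$
G_{ij}=\langle i|\mathcal D\big(\mathcal N^{\otimes n}(|\mathbf x_i\rangle\langle\mathbf x_j|)\big)|j\rangle
=\operatorname{tr}\big(U_iV_{\mathbf x_i}V_{\mathbf x_j}^\dagger U_j^\dagger\big). \tag{A3}
$$

### 3. Holevo information

We need two standard facts, both of which are also used in Ref. [2].

*Classical coding theorem* [9, 10]. Let $0<r<\chi(p)$. For each $n$ there are $M=\lceil2^{nr}\rceil$ strings $\mathbf x_i\in(\operatorname{supp}p)^n$ and a POVM $\{T_i\}_{i=1}^M$ such that $\min_i\operatorname{tr}(T_i\rho_{\mathbf x_i}^B)\to1$ as $n\to\infty$.

*Comparison states* [16]. For each class $\mathcal X_c$ and each $r>C$, some full-rank state $\sigma$ satisfies

$$
D(\rho_y^B\|\sigma)<r\qquad\text{for all }y\in\mathcal X_c. \tag{A4}
$$

We recall the proof of the second fact. Let $p$ maximize $\chi$ on the class, and let $\bar\rho_t$ be the average output under $p_t=(1-t)p+t\delta_y$. For $0<t<1$,

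$$
\chi(p)\ge\chi(p_t)=(1-t)\big[\chi(p)+D(\bar\rho_0\|\bar\rho_t)\big]+tD(\rho_y^B\|\bar\rho_t).
$$

Thus $D(\rho_y^B\|\bar\rho_t)\le\chi(p)\le C$, and lower semicontinuity extends this to $t=0$. Adding a little of the maximally mixed state to $\bar\rho_0$ gives $\sigma$.

## Appendix B: Proofs for incoherent encoding

### 1. Achievability

*Proof that $Q^{\mathrm{IO,all}}(\mathcal N)\ge C$.* We may assume $C>0$. Fix $0<r<C$, and apply the classical coding theorem to a distribution attaining Eq. (3). For large $n$ every message is decoded with probability above $1/2$, so the codewords are distinct. Hence $|i\rangle\mapsto|\mathbf x_i\rangle$ is an isometry and defines an IO encoder.

Abbreviate $V_i=V_{\mathbf x_i}$ and $\rho_i=V_iV_i^\dagger$. All letters belong to one class, so the state $\tau=V_i^\dagger V_i$ does not depend on $i$. Define

$$
Z=\sum_i\langle i|\otimes V_i\sqrt\tau,\qquad
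P=(ZZ^\dagger)^{1/2}=\Big(\sum_i\rho_i^2\Big)^{1/2}.
$$

Since $\dim E\ge\dim B$, there is a polar decomposition $Z^\dagger=UP$ with an isometry $U:B^n\to\mathbb C^M\otimes E^n$. Use $U$ as the decoder. Equations (2) and (A3), followed by Cauchy–Schwarz with $\|\sqrt\tau\|_2=1$, give

$$
M\sqrt{F_e}=\Big\|\sum_iU_iV_i\Big\|_2\ge\Big|\sum_i\operatorname{tr}(U_iV_i\sqrt\tau)\Big|=|\operatorname{tr}(ZU)|=\operatorname{tr}P. \tag{B1}
$$

As in Ref. [17], operator monotonicity gives $P\ge\rho_i$ for every $i$, and therefore

$$
\sqrt{F_e}\ge\frac1M\sum_i\operatorname{tr}(T_iP)\ge\frac1M\sum_i\operatorname{tr}(T_i\rho_i)\longrightarrow1. \tag{B2}
$$

Every rate below $C$ is thus achievable. ∎

### 2. Converse

*Proof of Proposition 2.* Let $G^a$ be the Gram matrix (A3) of the strings $\mathbf x_{a1},\dots,\mathbf x_{aM}$ in Eq. (1). Since $G^a$ is Hermitian and $2|c_{ai}c_{aj}|\le|c_{ai}|^2+|c_{aj}|^2$,

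$$
F_e=\frac1{M^2}\sum_{a,i,j}c_{ai}\overline{c_{aj}}\,G^a_{ij}
\le\frac1{M^2}\sum_{a,i}|c_{ai}|^2\sum_j|G^a_{ij}|
\le\max_{a,i}\frac1M\sum_j|G^a_{ij}|. \tag{B3}
$$

The last step uses $\sum_{a,i}|c_{ai}|^2=M$. This is the row estimate from the proof of Ref. [2, Lemma 9].

Fix a maximizing pair $a,i$, drop the index $a$, and put $\sigma=\sigma_{\mathbf x_i}$. This state does not depend on $j$. Insert $\sigma^{-s}\sigma^s$ in front of $U_j^\dagger$ in Eq. (A3) and apply Hölder's inequality:

$$
|G_{ij}|\le\big\|V_{\mathbf x_i}V_{\mathbf x_j}^\dagger\sigma^{-s}\big\|_{1/(1-s)}\,\big\|\sigma^sU_j^\dagger\big\|_{1/s}
\le g(s)^n\,t_j^s,\qquad
t_j=\operatorname{tr}\big(U_j\sigma^{2s}U_j^\dagger\big)^{1/(2s)}.
$$

The second inequality holds because the first norm is a product of $n$ norms of the form in Eq. (5).

The operators $U_j\sigma^{2s}U_j^\dagger$ are the diagonal blocks of $U\sigma^{2s}U^\dagger$. Since $1/(2s)\ge1$ and $U$ is an isometry, Eq. (A2) gives $\sum_jt_j\le\operatorname{tr}\sigma=1$. By concavity of $t\mapsto t^s$,

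$$
F_e\le g(s)^n\,\frac1M\sum_jt_j^s\le g(s)^nM^{-s}.
$$

This proves the proposition. ∎

*Proof of Eq. (4) and of $Q^{\mathrm{IO,all}}(\mathcal N)\le C$.* Fix $r>C$, and let $\sigma_x$ be the state in Eq. (A4) for the class of $x$. By Proposition 2, Eq. (4) follows once we find $s\in(0,1/2]$ with $g(s)\le2^{sr}$.

Fix $x,y$ and take a singular value decomposition $V_xV_y^\dagger=\sum_k\lambda_k|u_k\rangle\langle v_k|$, with all $\lambda_k>0$. Put $Y=V_xV_y^\dagger\sigma_x^{-s}$. Apply Eq. (A2) with $q=1/(2-2s)\le1$ to the diagonal entries of $YY^\dagger$ in the basis $\{u_k\}$ of its support. This gives

$$
\|Y\|_{1/(1-s)}^{1/(1-s)}\le h(s):=\sum_k\big(\lambda_k^2\langle v_k|\sigma_x^{-2s}|v_k\rangle\big)^{1/(2-2s)}.
$$

The scalar function $h$ is smooth near zero, with

$$
h(0)=\sum_k\lambda_k,\qquad
h'(0)=\sum_k\lambda_k\big(\ln\lambda_k-\langle v_k|\ln\sigma_x|v_k\rangle\big).
$$

Now apply Lemma 4. If $x$ and $y$ lie in different classes, then $h(0)<1$. If they lie in the same class, then $\sum_k\lambda_k|v_k\rangle\langle v_k|=\rho_y^B$, so

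$$
h(0)=1,\qquad h'(0)=D(\rho_y^B\|\sigma_x)\ln2<r\ln2.
$$

In either case $h(s)\le2^{sr}$ for all sufficiently small $s>0$. There are finitely many pairs $x,y$, so one $s$ serves for all of them. Then $g(s)\le2^{sr(1-s)}\le2^{sr}$, which proves Eq. (4).

Finally, given $R>C$, choose $r\in(C,R)$. Every code with an IO encoder and $M\ge2^{nR}$ has $F_e\le2^{-ns(R-r)}$. No rate above $C$ is achievable, and Theorem 1 follows. ∎

### 3. Weak noise

*Proof of Corollary 3.* For $x\ne y$ we have $\mathcal N_\varepsilon(|x\rangle\langle y|)=(1-\varepsilon)\mathcal N(|x\rangle\langle y|)$, which has trace norm at most $1-\varepsilon$. By Lemma 4, each environment class of $\mathcal N_\varepsilon$ has one element. Hence $C=0$.

Now let $\varepsilon\le1/2$, and consider an entry $G_{ij}$ with $i\ne j$ for the channel $\mathcal N_\varepsilon$. If $\mathbf x_i\ne\mathbf x_j$, then

$$
|G_{ij}|\le\big\|\mathcal N_\varepsilon^{\otimes n}(|\mathbf x_i\rangle\langle\mathbf x_j|)\big\|_1\le1-\varepsilon.
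$$

If $\mathbf x_i=\mathbf x_j$, then $G_{ij}$ is an off-diagonal entry of a density matrix, so $|G_{ij}|\le1/2\le1-\varepsilon$. Since $G_{ii}\le1$, Eq. (B3) gives $F_e\le1-\varepsilon(1-1/M)\le1-\varepsilon/2$ for $M\ge2$. ∎
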